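# DOUBLY EXPONENTIAL PENALTY BOUNDS FOR NONSMOOTH BILEVEL HYPERPARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duality-based penalty methods tune regularization weights by minimizing the validation loss plus $\beta$ times a lower-level gap, while $\beta$ grows polynomially in the iteration count. We determine how large $\beta$ must be in the worst case for least squares losses. For a group Lasso with **one** hyperparameter, $2n+3$ features and bounded integer data, the penalized value lies at least $\frac14\beta^{-1/(2^n-1)}$ below the bilevel value for every $\beta\ge1$. This happens although the group Lasso has quadratic growth at each fixed hyperparameter. We prove the same rate for low-rank matrix completion. On a second group Lasso instance, whose lower-level solutions are unique near the optimum, the gap penalty selects a wrong hyperparameter for all $\beta\le2^{2^n}$. On that instance, every penalty that is Hölder continuous in the data, with a fixed exponent and an at most exponential constant, needs a doubly exponential weight. For $d$ features, integer data and hyperparameters in a positive box, we prove an upper bound with exponent $2^{-O(d)}$, which matches the group Lasso lower bound. Finally, with many hyperparameters, each shared by several groups, approximating the optimal validation loss within a small constant is hard for the existential theory of the reals.

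## 1 INTRODUCTION

Hyperparameter optimization (HO) for structured regression selects the weights of nonsmooth regularizers by their effect on held-out data. Given training data $(A,\mathbf b)$, the learner minimizes

$$P_{\boldsymbol\lambda}(\mathbf x)=l(\mathbf x)+\sum_{i=1}^M\lambda_iR_i(\mathbf x^{(i)}),\qquad l(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|^2, \tag{1}$$

where the blocks $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ partition $\mathbf x\in\mathbb R^d$. Each $R_i$ is either a nuclear norm or an $\ell_{1,2}$ norm, that is, a sum of Euclidean norms of disjoint groups. With a least squares validation loss $L(\mathbf x)=\frac12\|A_{val}\mathbf x-\mathbf b_{val}\|^2$ and a set $\Lambda\subseteq\mathbb R_+^M$, HO becomes the bilevel optimization (BLO) problem

$$L^*=\inf_{\mathbf x,\ \boldsymbol\lambda\in\Lambda}L(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in S(\boldsymbol\lambda):=\arg\min P_{\boldsymbol\lambda}. \tag{2}$$

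The lower-level duality based penalty method (LDPM) of [1] moves the duality gap of the lower-level (LL) problem into the objective, with weight $\beta_k=\underline\beta(1+k)^p$ at iteration $k$. Its rates concern a stationarity residual and a feasibility measure. The connection to solutions of (2) is stated only as $\beta_k\to\infty$, and error bounds are left open. We ask how quantitative this connection can be made, for LDPM or for any refinement of its penalty. Table 1 summarizes the answer.

Table 1: Main results. Here $N=2^n$, and $V_\beta$ is the optimal value of the gap-penalized problem (4).

| Model | Hyperparameters | Result |
|---|---|---|
| Group Lasso, $d=2n+3$ | One | $L^*-V_\beta\ge\frac14\beta^{-1/(N-1)}$ for $\beta\ge1$ |
| Group Lasso, unique LL solutions near the optimum | One | Wrong hyperparameter for all $\beta\le2^N$ |
| Matrix completion of order $2n+4$ | One, positive | $L^*-V_\beta\ge\frac18\beta^{-1/(N-1)}$ for $\beta\ge1$ |
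| Any model (1) with integer data | In a positive box | $L^*-V_\beta=O(\beta^{-1/D})$ with $D=2^{O(d)}$ |
| Blockwise $\ell_{1,2}$ norms | Many | Telling $L^*=0$ from $L^*\ge\frac12$ is $\exists\mathbb R$-hard |

### 1.1 RELATED WORK

**Hyperparameter Optimization.** Single-level reformulations of (2) use LL duality [1; 2], the value function [3] or the Moreau envelope [4]. Sharma [5] proves that tuning one Lasso weight is NP-complete and admits no finite-factor approximation unless P = NP. That result concerns the search for a minimizer. Our penalty bounds persist even when the penalized problem is solved to global optimality.

**Bilevel Optimization.** If the LL problem has quadratic growth uniformly in $\boldsymbol\lambda$, the penalization error is $O(1/\beta)$ [6]. For simple BLO, rates are known in terms of an assumed Hölder exponent [7; 8]. Gap penalties can also have infeasible local minimizers [9]. The closest negative result is due to Beck, Bienstock, Schmidt and Thürauf [10]. They use repeated squaring to make a doubly exponentially small feasibility tolerance change the bilevel solution. Their LL problem is nonconvex, and the squaring is written into its constraints. Ours are standard unconstrained convex learners, for which we choose only the data and the groups.

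**Error Bounds.** At each fixed hyperparameter, the group Lasso satisfies a Lipschitzian error bound and hence has quadratic growth [11; 12]. In general conic programs, squaring chains produce doubly exponential numbers, an idea due to Khachiyan (see [13]), and exponentially small Hölder exponents [14]. Tanigawa [15] shows that positive semidefinite completion can have linear singularity degree. We borrow this chain idea. The additional difficulty in HO is that the learner itself must generate the chain, and that a nearly feasible model must not become feasible when $\boldsymbol\lambda$ is adjusted. Our upper bound follows the usual route to effective Łojasiewicz inequalities [16], through quantifier elimination [17].

### 1.2 NOVELTY AND CONTRIBUTIONS

- We show that the worst-case exponent of the gap penalty for group Lasso tuning is $2^{-\Theta(d)}$, and that constant accuracy can require $\beta=2^{2^{\Omega(d)}}$. One hyperparameter and groups of size at most two suffice.
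- We extend the doubly exponential barrier to the stationarity residual of LDPM, to penalties that are Hölder continuous in the data, and to matrix completion.
- We prove $\exists\mathbb R$-hardness of tuning with a constant additive gap. Unless $\mathrm{NP}=\exists\mathbb R$, this excludes all efficiently computable Lipschitz reformulations on a box, even those that are not penalties.

## 2 PENALIZATION FRAMEWORK

We first recall the construction of [1] for problem (2). Let $R_i^\circ$ be the dual norm of $R_i$, let $\mathbf z=(\mathbf x,\mathbf r,\boldsymbol\lambda,\boldsymbol\rho,\boldsymbol\xi)$, and put

$$\mathcal K=\{\mathbf z\mid R_i(\mathbf x^{(i)})\le r_i,\ R_i^\circ(\boldsymbol\rho^{(i)})\le\lambda_i\ \ \forall i\},\qquad \pi(\mathbf z)=l(\mathbf x)+\boldsymbol\lambda^T\mathbf r+\tfrac12\|\boldsymbol\xi\|^2+\mathbf b^T\boldsymbol\xi .$$

The objective of LDPM and its stationarity residual are

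$$F_\beta(\mathbf z)=L(\mathbf x)+\beta\pi(\mathbf z)+\tfrac\beta2\|A^T\boldsymbol\xi+\boldsymbol\rho\|^2,\qquad \phi^\beta_{res}(\mathbf z)=\operatorname{dist}\big(0,\nabla F_\beta(\mathbf z)+\mathcal N_{\mathcal K}(\mathbf z)\big). \tag{3}$$

We compare them with the exact LL gap and its penalized problem,

$$G(\mathbf x,\boldsymbol\lambda)=P_{\boldsymbol\lambda}(\mathbf x)-\min P_{\boldsymbol\lambda},\qquad V_\beta=\inf_{\mathbf x,\ \boldsymbol\lambda\in\Lambda}\ L(\mathbf x)+\beta G(\mathbf x,\boldsymbol\lambda). \tag{4}$$

The next lemma is Fenchel duality, in the form used in [1; 2].

**Lemma 2.1.** *For fixed $\mathbf x$ and $\boldsymbol\lambda\ge0$, the minimum of $\pi(\mathbf z)$ subject to $\mathbf z\in\mathcal K$ and $A^T\boldsymbol\xi+\boldsymbol\rho=0$ equals $G(\mathbf x,\boldsymbol\lambda)$. It is attained with $\boldsymbol\xi=A\bar{\mathbf x}-\mathbf b$ for any $\bar{\mathbf x}\in S(\boldsymbol\lambda)$.*

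Consequently,

$$\inf\{F_\beta(\mathbf z)\mid\mathbf z\in\mathcal K,\ \boldsymbol\lambda\in\Lambda\}\le V_\beta\le L^*.$$

Every lower bound on $L^*-V_\beta$ therefore applies to LDPM. It also applies to the Moreau envelope gap of [4], which is at most $G$.

*Remark* 2.2. The first inequality can be strict, because the penalty in (3) can be negative when the dual equation fails. For $A=b=1$, $R=|\cdot|$, $x=r=1$, $\lambda=\rho=0$ and $\xi=-\frac12$, it equals $-\beta/4$. The proof of [1, Theorem 2.5] uses nonnegativity of this penalty, so we do not rely on that theorem. Working with $G$ shows that our lower bounds remain after the dual equation is enforced exactly.

## 3 BOUNDS ON THE PENALTY PARAMETER

Throughout this section, $n\ge2$ and $N=2^n$. The proofs are in Appendix A.

### 3.1 GROUP LASSO

Let $\mathbf x=(u,v,w,y_1,h_1,\dots,y_n,h_n)\in\mathbb R^{2n+3}$ and $c\in\{19,25\}$. We take $M=1$ and

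$$\begin{aligned}R(\mathbf x)&=|u|+|v|+|w|+\sum_{k=1}^n\sqrt{y_k^2+h_k^2},\\ 2l(\mathbf x)&=\Big(v+w-y_1+\sum_{k=1}^nh_k-70\Big)^2+(y_1-c)^2+\sum_{k=2}^n(y_k-h_{k-1})^2+(h_n+w-2)^2+(u-30)^2.\end{aligned} \tag{5}$$

There are $n+3$ samples, and all feature values lie in $\{0,\pm1\}$. The set $\Lambda$ may be any subset of $[0,\infty)$ that contains $[20,30]$. This includes the choice $\Lambda=[0,\infty)$ of [1].

The coefficient $u$ reveals $\lambda$ to the validation loss. For $\lambda\in[20,30]\setminus\{c\}$, the learner rejects the feature $w$, but only by a margin that each group roughly squares. The following lemma makes this precise.

**Lemma 3.1.** *For model (5), the following statements hold.*

*(a) For all $\mathbf x$ and $\lambda\ge0$, we have $G(\mathbf x,\lambda)\ge\frac12\big(u-(30-\lambda)_+\big)^2$.*

*Moreover, for each $\lambda\in[20,30]$ there are points $\mathbf x(\lambda,\omega)$, $\omega\in[0,2]$, and a number $\sigma=\sigma(\lambda)$ with*

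$$\Big(\frac{|c-\lambda|}{92}\Big)^N\le\sigma\le\Big(\frac{|c-\lambda|}{\lambda}\Big)^N \tag{6}$$

*that have the following properties.*

*(b) $G(\mathbf x,\lambda)\ge\lambda\sigma|w|$ for all $\mathbf x$. If $\lambda\ne c$, then $S(\lambda)=\{\mathbf x(\lambda,0)\}$.*

*(c) The point $\mathbf x(\lambda,\omega)$ has $u=30-\lambda$, $w=\omega$, $\ell_1$ norm at most $110$, and gap at most $68\sigma$.*

*(d) The point $\mathbf x(\lambda,\omega)$ is an exact LL solution at $\lambda$ for some data $(A',\mathbf b')$ with $\|A'-A\|_F+\|\mathbf b'-\mathbf b\|\le7\sqrt\sigma$.*

Our first theorem concerns the rate as $\beta$ grows.

**Theorem 3.2.** *Let $c=25$ and $L(\mathbf x)=\frac12(u-6)^2+\frac12(w-2)^2$. Then $L^*=\frac12$, the only optimal hyperparameter is $25$, and the following statements hold.*

*(a) For every $\beta\ge1$, we have $L^*-V_\beta\ge\frac14\beta^{-1/(N-1)}$.*

*(b) For every $\beta\ge8$, problem (4) has a minimizer, and every minimizer $(\mathbf x_\beta,\lambda_\beta)$ satisfies*

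$$25-\lambda_\beta\ge\tfrac18\beta^{-1/(N-1)},\qquad G(\mathbf x_\beta,\lambda_\beta)\ge736^{-N}\beta^{-1-1/(N-1)}.$$

*The model retrained at $\lambda_\beta$ has validation loss at least $2$.*

*(c) If the distance from $(\mathbf x,\lambda)$ to the feasible set of (2) is $O(G(\mathbf x,\lambda)^\alpha)$ on $\{\|\mathbf x\|_1\le110\}\times[20,30]$, then $\alpha\le1/N$.*

*Remark* 3.3. Part (c) limits the error bounds that [1] leaves open. The exponent is $\frac12$ at each fixed $\lambda$, but at most $2^{-n}$ jointly in $(\mathbf x,\lambda)$. Part (b) concerns the feasibility rate $O(k^{-p})=O(1/\beta_k)$ stated in [1, Theorem 3.5]. Along exact minimizers of (4), no larger exponent than $p$ holds in all dimensions.

In Theorem 3.2, the LL problem has several solutions at the optimal hyperparameter. A doubly exponential threshold occurs without such a tie.

**Theorem 3.4.** *Let $n\ge4$, $c=19$, $T\ge1$ and $L(\mathbf x)=\frac{T^2}2(u-w-4)^2+\frac12(w-1)^2$. The LL solution is unique for all $\lambda\in[20,30]$. Problem (2) has a unique solution $(\mathbf x^*,26)$, and $L^*=\frac12$.*

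*(a) For $0<\beta\le2^N$, we have $V_\beta\le68\cdot2^{-N}$. Problem (4) has a minimizer, and every minimizer satisfies $|\lambda_\beta-25|\le0.1$. The model retrained at $\lambda_\beta$ has validation loss at least $0.4\,T^2$.*

*(b) Let $T=1$ and $1\le\beta\le2^N$. Every $\mathbf z\in\mathcal K$ with $\|\mathbf x-\mathbf x^*\|\le0.1$ and $|\lambda-26|\le0.1$ has $\phi^\beta_{res}(\mathbf z)>10^{-4}$.*

*Remark* 3.5. Part (b) is about the residual (3) itself, so it holds for every initialization and update rule. Take $n=6$, which gives 15 features and 9 training samples, and the schedule $\beta_k=(1+k)^{0.3}$ used in [1]. During the first $10^{64}$ iterations, no iterate can both lie within $0.1$ of the solution and have residual at most $10^{-4}$.

A different measure of LL optimality does not remove the barrier.

**Theorem 3.6.** *Consider the instance of Theorem 3.4, with training data $(A,\mathbf b)$. Let $Q(\mathbf x,\lambda;A',\mathbf b')$ be any function that vanishes whenever $\mathbf x$ is an LL solution at $\lambda$ for the data $(A',\mathbf b')$. Suppose that, for some $\kappa>0$ and $\alpha\in(0,1]$,*

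$$|Q(\mathbf x,\lambda;A,\mathbf b)-Q(\mathbf x,\lambda;A',\mathbf b')|\le\kappa\delta^\alpha$$

*whenever $\|\mathbf x\|_1\le110$, $\lambda\in[20,30]$ and $\delta:=\|A'-A\|_F+\|\mathbf b'-\mathbf b\|\le1$. Then, for every $\beta>0$,*

$$\inf_{\mathbf x,\ \lambda\in\Lambda}\ L(\mathbf x)+\beta Q(\mathbf x,\lambda;A,\mathbf b)\le7\kappa\beta\,2^{-\alpha N}.$$

*In particular, approximating $L^*$ within $\frac14$ requires $\beta\ge2^{\alpha N}/(28\kappa)$.*

For example, the proximal residual $\|\mathbf x-\operatorname{prox}_{\lambda R}(\mathbf x-\nabla l(\mathbf x))\|$ satisfies the hypothesis with $\alpha=1$ and $\kappa=O(\sqrt n)$, because proximal maps are nonexpansive. Taking a fixed root of a nonnegative penalty changes $\alpha$ only by a constant factor.

### 3.2 LOW-RANK MATRIX COMPLETION

We next consider the matrix completion model of [1, Table 1], without side features:

$$P_\lambda(X)=\tfrac12\sum_{(i,j)\in\Omega}(X_{ij}-E_{ij})^2+\lambda\|X\|_*. \tag{7}$$

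Here only the observed positions $\Omega$ and the values $E_{ij}$ can be chosen. We exclude $\lambda=0$, where all unobserved entries are free.

**Theorem 3.7.** *There is an instance of (7) of order $2n+4$, with two validation entries outside $\Omega$ and integer values of magnitude at most $37$, that has the following property. For every $\Lambda\subseteq(0,\infty)$ containing $35$, we have $L^*=\frac12$ and*

$$L^*-V_\beta\ge\tfrac18\beta^{-1/(N-1)}\qquad\text{for all }\beta\ge1 .$$

The instance has two diagonal blocks. One is a squaring chain. The other is a $4\times4$ lock, whose validation entry can be predicted well only if $\lambda$ is exactly $35$.

### 3.3 A MATCHING UPPER BOUND

**Theorem 3.8.** *Consider problem (2) with integer training and validation data. Let the integer $B\ge2$ bound the magnitudes of all entries and the numbers of samples, and let $\Lambda=[1/B,B]^M$. There is $D=2^{O(d)}$, depending only on $d$, such that*

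$$0\le L^*-V_\beta\le4B\,\beta^{-1/D}\qquad\text{for all }\beta>B^D .$$

*Remark* 3.9. The instance of Theorem 3.2 belongs to this class with $B=\max\{70,n+3\}$. Thus the best exponent valid for all such group Lasso instances is $2^{-\Theta(d)}$. For data of polynomial magnitude and sample size, the worst-case weight needed to ensure $L^*-V_\beta\le0.1$ is $2^{2^{\Theta(d)}}$.

## 4 MULTIPLE HYPERPARAMETERS

Theorem 3.6 assumes continuity in the data. With many hyperparameters, a complexity assumption can replace it. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial systems. It contains NP.

**Theorem 4.1.** *Consider problem (2) with integer data, $\ell_{1,2}$ regularizers, groups of size at most two, and $\Lambda=\mathbb R_+^M$.*

*(a) Deciding whether some feasible point has zero validation loss is $\exists\mathbb R$-complete. This holds even with one weight per group and a diagonal training matrix whose diagonal entries are $1$ and $2$.*

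*(b) If several groups may share a weight, then distinguishing $L^*=0$ from $L^*\ge\frac12$ is $\exists\mathbb R$-hard. This holds even for $0/1$ features and responses in $\{1,2,18\}$.*

**Corollary 4.2.** *Unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time procedure maps each instance of Theorem 4.1(b) to a rational box, a function $F$ on that box, and a Lipschitz bound for $F$ written in binary, such that $|\min F-L^*|\le\frac15$ and $F$ can be evaluated within $0.01$ at rational points in polynomial time.*

Both statements are proved in Appendix B.

## 5 CONCLUSION

The exact gap penalty does converge to the bilevel value under the assumptions of Theorem 3.8. In the worst case, however, its exponent is exponentially small and the weight needed for constant accuracy is doubly exponential. This already occurs for least squares with one group Lasso weight. Polynomial bounds on the residual of LDPM therefore cannot become polynomial guarantees for the tuning problem without further assumptions on the regularizers or the data.

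## A PROOFS AND EXPLANATIONS FOR SECTION 3

### A.1 PROOF OF LEMMA 3.1

We use the standard optimality conditions. A point $\bar{\mathbf x}$ with residual $\boldsymbol\theta=\mathbf b-A\bar{\mathbf x}$ solves the group Lasso if and only if, for every group $g$,

$$\|A_g^T\boldsymbol\theta\|\le\lambda,\qquad\langle A_g^T\boldsymbol\theta,\bar{\mathbf x}_g\rangle=\lambda\|\bar{\mathbf x}_g\|. \tag{8}$$

We call $A_g^T\boldsymbol\theta$ the correlation of the group. Expanding $l$ around such a point gives

$$G(\mathbf x,\lambda)=\tfrac12\|A(\mathbf x-\bar{\mathbf x})\|^2+\sum_g\big(\lambda\|\mathbf x_g\|-\langle A_g^T\boldsymbol\theta,\mathbf x_g\rangle\big), \tag{9}$$

in which every term is nonnegative.

*Proof.* The variable $u$ enters $P_\lambda$ only through $\frac12(u-30)^2+\lambda|u|$. This function is $1$-strongly convex with minimizer $(30-\lambda)_+$, which proves (a).

Index the samples by $0,\dots,n+2$, with unit vectors $\mathbf e_j$. Model (5) has response $\mathbf b=70\mathbf e_0+c\,\mathbf e_1-2\mathbf e_{n+1}+30\mathbf e_{n+2}$ and the following columns.

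| Coefficient | $u$ | $v$ | $w$ | $y_1$ | $y_k\ (k\ge2)$ | $h_k$ |
|---|---|---|---|---|---|---|
| Column | $\mathbf e_{n+2}$ | $\mathbf e_0$ | $\mathbf e_0-\mathbf e_{n+1}$ | $\mathbf e_1-\mathbf e_0$ | $\mathbf e_k$ | $\mathbf e_0-\mathbf e_{k+1}$ |

Fix $\lambda\in[20,30]$.

**Step 1: the chain.** For a parameter $s_1\in[-\frac12,\frac12]$, define $s_{k+1}=1-\sqrt{1-s_k^2}$ for $1\le k\le n$. Then

$$\tfrac12s_k^2\le s_{k+1}\le s_k^2. \tag{10}$$

Hence $0\le s_k\le\frac14$ for $k\ge2$, and $\sum_{k\ge2}s_k\le\frac13$. Working backward from $k=n$, define

$$h_n=2+\lambda s_{n+1},\qquad y_k=\frac{h_ks_k}{1-s_{k+1}}\ \ (k\ge1),\qquad h_{k-1}=y_k+\lambda s_k\ \ (k\ge2). \tag{11}$$

We have $2\le h_n\le12$. If $0\le h_k\le12$, then $|y_k|\le16|s_k|$, and for $k\ge2$ also $0\le h_{k-1}\le46s_k\le12$. By induction, these bounds hold for all $k$. It follows that

$$\sum_kh_k<28,\qquad\sum_k|y_k|<14,\qquad|y_1|\le8 .$$

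**Step 2: the parameter.** The quantity $\lambda s_1+y_1$ is continuous in $s_1$. It equals $s_1$ times a number in $[\lambda,46]$. Since $|c-\lambda|\le\lambda/2$, the intermediate value theorem gives $s_1\in[-\frac12,\frac12]$ with

$$\lambda s_1+y_1=c-\lambda,\qquad\frac{|c-\lambda|}{46}\le|s_1|\le\frac{|c-\lambda|}{\lambda}. \tag{12}$$

Fix this value and put $\sigma=s_{n+1}$. Iterating (10) yields $2(s_1/2)^N\le\sigma\le s_1^N$, and (6) follows.

**Step 3: the LL solution.** Complete $(y_k,h_k)_{k\le n}$ to a point $\bar{\mathbf x}$ by setting

$$u=30-\lambda,\qquad w=0,\qquad v=70-\lambda+y_1-\sum_kh_k\in[4,58].$$

Then $\|\bar{\mathbf x}\|_1\le110$. By (11) and (12), its residual is

$$\boldsymbol\theta=\lambda\,(1,\ 1+s_1,\ s_2,\dots,s_{n+1},\ 1).$$

The nonnegative coefficients $u$ and $v$ have correlation $\lambda$. The coefficient $w$ has correlation $\lambda(1-\sigma)$. Group $k$ has correlation $\lambda(s_k,1-s_{k+1})$. This vector has norm $\lambda$, and $(y_k,h_k)$ is a nonnegative multiple of it. Thus (8) holds.

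The term for $w$ in (9) is at least $\lambda\sigma|w|$. If $\lambda\neq c$, then $\sigma>0$. In that case (9) shows that every LL solution has $w=0$, has residual $\boldsymbol\theta$, and has its groups parallel to their correlations. These conditions force (11), and then determine $u$ and $v$. This proves (b), with $\mathbf x(\lambda,0)=\bar{\mathbf x}$.

**Step 4: nearly optimal points.** Obtain $\mathbf x=\mathbf x(\lambda,\omega)$ from $\bar{\mathbf x}$ by setting $w=\omega$ and multiplying $(y_n,h_n)$ by $1-\omega/h_n\ge0$. The $\ell_1$ norm does not increase. Since $w$ and $h_n$ have the same column, and $s_n^2\le2\sigma$,

$$A(\mathbf x-\bar{\mathbf x})=-\frac{\omega s_n}{1-\sigma}\,\mathbf e_n,\qquad\|A(\mathbf x-\bar{\mathbf x})\|\le4\sqrt\sigma .$$

Now (9) gives $G(\mathbf x,\lambda)\le8\sigma+\lambda\sigma\omega\le68\sigma$, which proves (c).

For (d), form $A'$ by dividing the column of $w$ by $1-\sigma$, and put $\mathbf b'=A'\mathbf x+\boldsymbol\theta$. The correlation of $w$ becomes $\lambda$, so $\mathbf x$ satisfies (8) for the new data. Finally,

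$$\|A'-A\|_F=\frac{\sqrt2\,\sigma}{1-\sigma}\le\sqrt\sigma,\qquad\|\mathbf b'-\mathbf b\|\le\omega\sqrt\sigma+4\sqrt\sigma\le6\sqrt\sigma.\qquad\square$$

### A.2 PROOF OF THEOREM 3.2

*Proof.* Consider a feasible point of (2). If $\lambda\notin[20,30]$, Lemma 3.1(a) gives $u=0$ or $u>10$, so $L\ge8$. If $\lambda\in[20,30]\setminus\{25\}$, then $w=0$ and $L\ge2$. If $\lambda=25$, then $u=5$ and $L\ge\frac12$. Since $\sigma(25)=0$, the point $\mathbf x(25,2)$ is feasible, and it attains $\frac12$.

**(a)** For $t\in(0,1]$, let $\mathbf x_t=\mathbf x(25-t,2)$. Lemma 3.1(c) and (6) give

$$L(\mathbf x_t)=\tfrac12(1-t)^2\le\tfrac12-\tfrac t2,\qquad G(\mathbf x_t,25-t)\le68(t/24)^N\le\tfrac14t^N. \tag{13}$$

The choice $t=\beta^{-1/(N-1)}$ yields $V_\beta\le\frac12-\frac t4$.

**(b)** Keep this value of $t$. Any point with $L+\beta G\le\frac12$ has $w\ge1$, $|u-6|\le1$ and $|u-(30-\lambda)_+|\le1$. Hence $\lambda\in[22,26]$. On this interval $G$ is continuous, and a bound on $G$ bounds $\mathbf x$. A minimizer therefore exists.

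Write $\tau=25-\lambda_\beta$. By Lemma 3.1(a),

$$\tfrac12-\tfrac t4\ \ge\ \min_u\Big\{\tfrac12(u-6)^2+\tfrac\beta2(u-5-\tau)^2\Big\}=\frac{\beta(1-\tau)^2}{2(\beta+1)}\ \ge\ \frac\beta{\beta+1}\Big(\tfrac12-\tau\Big).$$

Since $N\ge4$ and $\beta\ge8$, we have $t\ge\beta^{-1/3}\ge4/\beta$. Therefore

$$\frac{\beta\tau}{\beta+1}\ge\frac t4-\frac1{2\beta}\ge\frac t8,$$

and so $\tau\ge t/8$. Lemma 3.1(b) and (6) now give $G\ge(\tau/92)^N\ge(t/736)^N$, which is the stated bound. Because $\lambda_\beta\in[22,25)$, the retrained model has $w=0$ and $L\ge2$.

**(c)** A feasible point at distance less than $t$ from $(\mathbf x_t,25-t)$ would have $\lambda\in(23,25)$, and hence $w=0$. This is impossible, since $\mathbf x_t$ has $w=2$. The distance is therefore at least $t$, while the gap is at most $t^N/4$ by (13). Let $t\to0$. $\square$

### A.3 PROOFS OF THEOREMS 3.4 AND 3.6

*Proof of Theorem 3.4.* For $\lambda\in[20,30]$, Lemma 3.1 shows that the LL solution is unique and has validation loss

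$$\tfrac{T^2}2(26-\lambda)^2+\tfrac12. \tag{14}$$

For any other $\lambda$, every LL solution has $|u-5|\ge5$, and so $L\ge\frac14(u-5)^2\ge\frac{25}4$. This proves the opening claims.

**(a)** The point $\mathbf x(25,1)$ has $L=0$, and $\sigma(25)\le(6/25)^N\le4^{-N}$. Hence

$$V_\beta\le68\beta\,4^{-N}\le68\cdot2^{-N}.$$

Any point with $L+\beta G\le68\beta\,4^{-N}$ has $L\le68\cdot2^{-16}$ and $G\le68\cdot4^{-16}$. Consequently,

$$|w-1|\le0.046,\qquad|u-w-4|\le0.046,\qquad|u-(30-\lambda)_+|\le0.001 .$$

These inequalities give $|\lambda-25|\le0.1$. A minimizer exists as in Appendix A.2, and (14) is at least $0.4\,T^2$ at its hyperparameter.

**(b)** Suppose that $\phi^\beta_{res}(\mathbf z)\le10^{-4}$. The gradient of $F_\beta$ with respect to $(\mathbf x,r)$ is $(\nabla L+\beta\nabla l,\ \beta\lambda)$. The corresponding block of any normal vector to $\mathcal K$ has the form $\beta\lambda'(\mathbf g,-1)$, with $\lambda'\ge0$ and $\mathbf g\in\partial R(\mathbf x)$. Thus there is $\lambda'$ with $|\lambda'-\lambda|\le10^{-4}$ such that the convex function $L+\beta G(\cdot,\lambda')$ has a subgradient of norm at most $10^{-4}$ at $\mathbf x$.

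Let $\tilde{\mathbf x}=\mathbf x(\lambda',\frac12)$. Since $|\lambda'-26|\le0.11$, Lemma 3.1(c) and (6) give

$$L(\tilde{\mathbf x})\le\tfrac12(0.61)^2+\tfrac18\le0.32,\qquad\beta G(\tilde{\mathbf x},\lambda')\le68\cdot2^N(0.28)^N\le0.01,\qquad\|\mathbf x-\tilde{\mathbf x}\|\le221 .$$

By the subgradient inequality,

$$L(\mathbf x)\le L(\mathbf x)+\beta G(\mathbf x,\lambda')\le0.32+0.01+0.0221<0.36 .$$

However, $\|\mathbf x-\mathbf x^*\|\le0.1$ implies $|w|\le0.1$, so $L(\mathbf x)\ge0.405$. This is a contradiction. $\square$

*Proof of Theorem 3.6.* By Lemma 3.1(d), the point $\mathbf x(25,1)$ is an exact LL solution for data at distance at most $7\cdot2^{-N}\le1$ from $(A,\mathbf b)$. Its penalty for the true data is therefore at most $\kappa(7\cdot2^{-N})^\alpha\le7\kappa2^{-\alpha N}$. Its validation loss is zero. $\square$

### A.4 PROOF OF THEOREM 3.7

For $\lambda>0$ and a matrix $X$, let $Y$ equal $(E-X)/\lambda$ on $\Omega$ and zero elsewhere. Then $X$ minimizes (7) if and only if $\|Y\|_{op}\le1$ and $\langle X,Y\rangle=\|X\|_*$. In that case, a reduced singular value decomposition $X=U\Sigma W^T$ satisfies $YW=U$ and $Y^TU=W$. Hence

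$$XY^T\text{ is symmetric positive semidefinite},\qquad YY^TX=X=XY^TY. \tag{15}$$

The matrix $Y$ is the same for all minimizers, because the loss is strictly convex in the observed entries.

**Lemma A.1 (Lock).** *Consider (7) with the following data, where $*$ marks an unobserved entry:*

$$E=\begin{pmatrix}31&8&1&1\\32&*&1&1\\ *&*&37&*\\ *&*&*&37\end{pmatrix}.$$

*If $\lambda>0$ and $\lambda\ne35$, every minimizer has $X_{34}\ge0$. If $\lambda=35$, some minimizer has $X_{34}=-1$.*

*Proof.* Exchanging the indices $3$ and $4$ in both rows and columns preserves the problem. By uniqueness of $Y$,

$$Y=\begin{pmatrix}y_1&y_2&y_4&y_4\\y_3&0&y_5&y_5\\0&0&y_6&0\\0&0&0&y_6\end{pmatrix}.$$

We have $X_{33}y_6=(XY^T)_{33}\ge0$ and $X_{33}+\lambda y_6=37$. Thus $X_{33}\ge0$ and $0\le y_6\le1$. For $\mathbf f=\mathbf e_3-\mathbf e_4$, (15) gives $X\mathbf f=y_6^2X\mathbf f$. If $y_6<1$, it follows that $X_{34}=X_{33}\ge0$.

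We show that $y_6=1$ forces $\lambda=35$. In this case $\|Y\|_{op}\le1$ gives $y_4=y_5=0$, so $X_{13}=X_{23}=1$. Let $X_0$ and $Y_0$ be the upper left $2\times2$ blocks. They satisfy (15), because $Y$ is block diagonal. The third column of $YY^TX=X$ gives $Y_0Y_0^T\mathbf 1=\mathbf 1$, that is,

$$y_1^2+y_2^2+y_1y_3=1,\qquad y_3(y_1+y_3)=1. \tag{16}$$

If $y_1=0$, then $|y_2|=|y_3|=1$. The matrix $X_0Y_0^T$ then has diagonal entries at most $8$ and $32$, and an off-diagonal entry $\pm31$. It cannot be positive semidefinite.

Hence $y_1y_3\ne0$. So $Y_0Y_0^T\neq I$, and its fixed space is spanned by $\mathbf 1$. By (15), $X_0Y_0^T=\kappa\mathbf 1\mathbf 1^T$ for some $\kappa\ge0$, and $X_0=\kappa\mathbf 1\mathbf 1^TY_0$. Both rows of $X_0$ therefore equal $\kappa(1/y_3,\ y_2)$. The observed entries give

$$31=\lambda y_1+\kappa/y_3,\qquad32=\lambda y_3+\kappa/y_3,\qquad8=(\lambda+\kappa)y_2. \tag{17}$$

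In particular, $y_3>0$ and $\lambda y_3\le32$.

From (16) we get $y_2^2=(y_3-y_1)/y_3$. The difference and the sum of the first two equations in (17) then give

$$\lambda y_2^2y_3=1,\qquad\lambda+2\kappa=63y_3 .$$

The third equation now yields $\lambda=16/y_2-63y_3$. Multiplying by $y_2^2y_3$ and writing $q=y_2y_3$, we obtain $1=16q-63q^2$. So $q\in\{\frac17,\frac19\}$. Moreover, $q^2=y_3(y_3-y_1)=2y_3^2-1$, and thus

$$\lambda y_3=\frac{y_3^2}{q^2}=\frac{1+q^2}{2q^2}.$$

This equals $25$ for $q=\frac17$ and $41$ for $q=\frac19$. The second value exceeds $32$. Hence $q=\frac17$, $y_3=\frac57$ and $\lambda=35$.

For $\lambda=35$, take

$$Y=\frac1{35}\begin{pmatrix}24&7&0&0\\25&0&0&0\\0&0&35&0\\0&0&0&35\end{pmatrix},\quad Z=\begin{pmatrix}5&5&1&1\\5&5&1&1\\1&1&2&-1\\1&1&-1&2\end{pmatrix},\quad X=ZY=\begin{pmatrix}7&1&1&1\\7&1&1&1\\ \frac75&\frac15&2&-1\\ \frac75&\frac15&-1&2\end{pmatrix}.$$

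Then $E-X=35Y$ on $\Omega$, and the eigenvalues of $YY^T$ are $1,1,1,\frac1{49}$. Also $Z\succeq0$ and $ZYY^T=Z$. Therefore $\|X\|_*\le\operatorname{tr}Z=\langle X,Y\rangle\le\|X\|_*$, and $X$ is a minimizer. $\square$

The second block is a chain in the spirit of [15]. Let $H$ be the partial symmetric matrix with indices $1,1',\dots,n,n'$, diagonal entries $2$, and

$$H_{1,1'}=-1,\qquad H_{k+1,k}=H_{k+1,k'}=1,\qquad H_{(k+1)',k}=-1,\qquad H_{(k+1)',k'}=0\qquad(1\le k<n).$$

**Lemma A.2 (Chain).** *Consider (7) with $E=H+35I$, observed where $H$ is specified, and with $\lambda=35$. Every minimizer has $X_{n,n'}=-1$. For each $t\in[0,1]$, there is a matrix with $X_{n,n'}=t-1$ and gap $t^N$.*

*Proof.* Suppose that vectors $\mathbf a_k,\mathbf a_{k'}$ have squared norm $2$ and inner product $\epsilon-1$, where $\epsilon\in[0,1]$. We construct $\mathbf a_{k+1},\mathbf a_{(k+1)'}$ that have the norms and inner products prescribed by $H$, and mutual inner product $\sqrt\epsilon-1$.

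The prescribed inner products determine the projections of the new vectors onto the span of $\mathbf a_k,\mathbf a_{k'}$. These projections have squared norms

$$\frac2{1+\epsilon}\qquad\text{and}\qquad\frac2{4-(1-\epsilon)^2}\le\frac23,$$

and their inner product is $-1+\epsilon/(1+\epsilon)$. The orthogonal components must then have lengths whose product is at least $\sqrt{8\epsilon/(3+3\epsilon)}\ge\sqrt\epsilon$. We can therefore place them in two new dimensions with inner product $\sqrt\epsilon-\epsilon/(1+\epsilon)\in[0,\sqrt\epsilon]$. This completes the step.

Starting from $\epsilon=t^{N/2}$ at $k=1$, we obtain a Gram matrix $X_t$ whose $(n,n')$ entry is $t-1$. It agrees with $H$ except at $(1,1')$ and $(1',1)$, where it differs by $t^{N/2}$.

Expanding the loss shows that $P_{35}(X)$ equals a constant plus

$$\tfrac12\sum_{(i,j)\in\Omega}(X_{ij}-H_{ij})^2+35\,(\|X\|_*-\operatorname{tr}X).$$

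This expression is nonnegative and equals $t^N$ at $X_t$. It vanishes for $t=0$, so it is the gap. Hence the minimizers are exactly the positive semidefinite completions of $H$.

Write such a completion as a Gram matrix. If $\langle\mathbf a_k,\mathbf a_{k'}\rangle=-1$, then $\|\mathbf a_{k+1}-\mathbf a_k-\mathbf a_{k'}\|^2=0$. It follows that $\langle\mathbf a_{k+1},\mathbf a_{(k+1)'}\rangle=-1+0=-1$. By induction, $X_{n,n'}=-1$. $\square$

*Proof of Theorem 3.7.* Place the two blocks on the diagonal and observe no other entries. The nuclear norm is at least the sum of the nuclear norms of the diagonal blocks, with equality for block diagonal matrices. Thus each diagonal block of a minimizer solves its own problem, and gaps add for block diagonal matrices. Let

$$L(X)=\tfrac12(X^{lock}_{34}+1)^2+\tfrac12(X^{chain}_{n,n'})^2 .$$

At a feasible point, the first term is at least $\frac12$ if $\lambda\ne35$, and the second equals $\frac12$ if $\lambda=35$. In the latter case the first term can vanish. Hence $L^*=\frac12$.

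At $\lambda=35$, the two lemmas give $V_\beta\le\frac12(1-t)^2+\beta t^N$ for all $t\in[0,1]$. With $t=(4\beta)^{-1/(N-1)}$, we conclude that $L^*-V_\beta\ge t/4\ge\frac18\beta^{-1/(N-1)}$. $\square$

### A.5 PROOF OF THEOREM 3.8

We use the following special case of [17, Theorem 1.3.1]. Let $f(\gamma,\ell,t_1,\dots,t_m)$ be an integer polynomial of degree at most $4$ whose coefficients have magnitude at most $J\ge2$. Then $\{(\gamma,\ell)\mid\exists\,\mathbf t\in\mathbb R^m:f=0\}$ is a Boolean combination of sign conditions on $2^{O(m)}$ integer polynomials. Each has degree $2^{O(m)}$ and coefficients of magnitude at most $J^{2^{O(m)}}$.

*Proof.* For $\gamma\ge0$, define

$$\nu(\gamma)=\min\{L(\mathbf x)\mid\boldsymbol\lambda\in\Lambda,\ G(\mathbf x,\boldsymbol\lambda)\le\gamma\}.$$

The gap is continuous on $\mathbb R^d\times\Lambda$. Since $\min P_{\boldsymbol\lambda}\le\frac12\|\mathbf b\|^2\le B^3/2$, the constraint implies $\|\mathbf x\|\le B(B^3/2+\gamma)$. By compactness, $\nu$ is well defined, nonincreasing and continuous at $0$. Also $\nu(0)=L^*\le dB^{11}$.

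**Step 1: an algebraic relation.** Let $\mathcal Z=\{(\gamma,\ell)\mid\gamma\ge0,\ \ell\ge\nu(\gamma)\}$. By Lemma 2.1, $(\gamma,\ell)\in\mathcal Z$ if and only if there are $\mathbf x,\bar{\mathbf x}\in\mathbb R^d$, $\mathbf r$ and $\boldsymbol\lambda\in\Lambda$ such that

$$L(\mathbf x)\le\ell,\qquad\pi(\mathbf z)\le\gamma,\qquad\mathbf z\in\mathcal K,\qquad\text{where }\ \boldsymbol\xi=A\bar{\mathbf x}-\mathbf b,\ \ \boldsymbol\rho=-A^T\boldsymbol\xi. \tag{18}$$

The norm constraints can be written as $O(d)$ quadratic constraints with $O(d)$ additional variables. For an $\ell_{1,2}$ norm, we introduce one variable per group. For an $m_1\times m_2$ matrix block with $m_2\le m_1$, we use factors with $m_2$ columns:

- $\|X\|_*\le r$ if and only if $X=UW^T$ for some $U,W$ with $\|U\|_F^2+\|W\|_F^2\le2r$;
- $\|Y\|_{op}\le\lambda$ if and only if $\lambda^2I-Y^TY=W^TW$ for some square $W$.

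Turn the inequalities into equations with squared slack variables, clear denominators, and sum the squares of all equations. This gives one quartic equation in $O(d)$ variables, with coefficients of magnitude $(dB)^{O(1)}$.

Apply the cited theorem. At each boundary point of $\mathcal Z$, one of the resulting nonzero polynomials vanishes. Let $\Psi(\gamma,\ell)$ be their product, divided by the largest power of $\gamma$ that divides it. Then $\Psi$ vanishes on $\partial\mathcal Z\cap\{\gamma>0\}$, and $\Psi_0:=\Psi(0,\cdot)$ is a nonzero integer polynomial.

Let $C\ge1$ be the sum of the magnitudes of the coefficients of $\Psi$, multiplied by $(1+L^*)^{\deg\Psi}$. We can choose $D=2^{O(d)}$ with $D\ge\deg\Psi$ and $C(1+L^*)\le B^D$.

**Step 2: a Hölder estimate.** Let $0<\gamma<1/C$. The coefficients of $\Psi(\gamma,\cdot)$ differ from those of $\Psi_0$ by less than $1$, so $\Psi(\gamma,\cdot)$ is not the zero polynomial. A jump of $\nu$ at $\gamma$ would put a vertical segment in $\partial\mathcal Z$. Hence $\nu$ is continuous on $[0,1/C)$.

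The identity $\Psi(\gamma',\nu(\gamma'))=0$ gives $|\Psi_0(\nu(\gamma'))|\le C\gamma'$ for $0<\gamma'\le\gamma$. By continuity, $|\Psi_0|\le C\gamma<1$ on the whole interval $[\nu(\gamma),L^*]$. In particular, $\Psi_0$ has degree $j\ge1$. Its leading coefficient has magnitude at least $1$. By Chebyshev's theorem, its maximum modulus on an interval of length $\Delta$ is at least $2(\Delta/4)^j$. Therefore

$$L^*-\nu(\gamma)\le4(C\gamma)^{1/j}\le4(C\gamma)^{1/D}.$$

**Step 3: the penalty.** For $\beta>B^D$, take $\gamma=(1+L^*)/\beta<1/C$. Every point with $L+\beta G\le L^*$ has $G\le\gamma$. Hence $V_\beta\ge\nu(\gamma)\ge L^*-4B\beta^{-1/D}$. $\square$

## B PROOFS AND EXPLANATIONS FOR SECTION 4

We reduce from ETR-INV, which is $\exists\mathbb R$-complete [18]. It asks whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$ and $t_it_j=1$ has a solution in $[\frac12,2]^m$.

### B.1 PROOF OF THEOREM 4.1

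*Proof.* **(a)** Membership in $\exists\mathbb R$ follows from (18) with $\gamma=\ell=0$ and $\Lambda=\mathbb R_+^M$. For hardness, give each variable its own LL block,

$$\tfrac12(x_1-3)^2+\tfrac12(2x_2-3)^2+\lambda\sqrt{x_1^2+x_2^2}.$$

Put $\mu=\lambda/\|\mathbf x\|$ in the optimality conditions. As $\lambda$ ranges over $[0,\infty)$, the solutions are exactly

$$\mathbf x=\Big(\frac3{1+\mu},\ \frac6{4+\mu}\Big),\qquad\mu\in[0,\infty].$$

Along this curve, $t=(x_1+1)/2$ ranges over $[\frac12,2]$, and $2-x_2=1/t$. Both $t_i$ and $1/t_i$ are thus affine functions of the trained model. After multiplication by $2$, each equation of the system becomes one integer validation sample. Zero loss is attainable if and only if the system is solvable.

**(b)** We first rewrite the system in nonnegative unknowns, using only relations of the two types

$$\text{(S)}\quad\lambda_i+\lambda_j=\lambda_k,\qquad\qquad\text{(P)}\quad\lambda_i^2+\lambda_j^2=\lambda_k^2 .$$

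Introduce $\lambda_0$, and represent $t_i$ by $\lambda_i/(2\lambda_0)$. Add unknowns $a,a',a''$ with $\lambda_0+\lambda_0=a$, $a+a=a'$ and $a^2+a^2=(a'')^2$. The remaining conditions are encoded as follows.

- The range of $t_i$ becomes $\lambda_0+\mu_i=\lambda_i$ and $\lambda_i+\mu_i'=a'$, with new unknowns $\mu_i,\mu_i'$.
- The equation $t_i=1$ becomes $\lambda_0+\lambda_0=\lambda_i$. Additions are already of type (S).
- The equation $t_it_j=1$ becomes $\lambda_i^2+\lambda_j^2=\eta^2$, $\lambda_i+\lambda_j=\zeta$ and $\eta^2+(a'')^2=\zeta^2$, with new unknowns $\eta,\zeta$. Together these say that $\lambda_i\lambda_j=a^2$.

A nonnegative solution with $\lambda_0>0$ yields a solution of the ETR-INV system. Conversely, a solution of that system yields one with $\lambda_0=1$ and all unknowns in $[0,8]$. In it, the two unknowns on the left of each relation (P) are at least $1$.

Make each unknown the hyperparameter of one block. For each relation, add two training samples with responses $(18,18)$, and the following features supported on these samples:

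- in block $i$, two singleton groups, each with column $(1,0)^T$;
- in block $j$, two singleton groups, each with column $(0,1)^T$;
- in block $k$, a singleton with column $(1,1)^T$ for (S), or one group with columns $(1,0)^T,(0,1)^T$ for (P).

Mark the first coefficient in each of the three items. Also add one sample with response $2$, and a marked singleton in block $0$ whose column is the indicator of that sample. The trained value of this last coefficient is $(2-\lambda_0)_+$. Let $L$ be half the sum of $(x_s-1)^2$ over all marked coefficients $x_s$.

Suppose that a feasible point has $L<\frac12$. Then all marked coefficients lie in $(0,2)$, so $\lambda_0>0$. Let $(\theta_1,\theta_2)$ be the residual on the two samples of a relation. Conditions (8), with the weight of each block, give $\theta_1=\lambda_i$ and $\theta_2=\lambda_j$. They also give $\theta_1+\theta_2=\lambda_k$ for (S), and $\theta_1^2+\theta_2^2=\lambda_k^2$ for (P). Every relation thus holds exactly, and the system is solvable.

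Conversely, take the solution with $\lambda_0=1$ described above. Set all marked coefficients to $1$, and set the second coefficient of each group of size two to $\lambda_j/\lambda_i\le8$. Choose the two unmarked singletons of each relation so that its residual is $(\lambda_i,\lambda_j)$. Their values are at least $18-8-1-8>0$. Conditions (8) hold for every group, and $L=0$. $\square$

### B.2 PROOF OF COROLLARY 4.2

*Proof.* Suppose that such a procedure exists. The box and the Lipschitz bound have polynomial bit length. Hence some rational point of the box, of polynomial bit length, has value at most $\min F+0.01$. If $L^*=0$, the computed value at this point is at most $0.22$. If $L^*\ge\frac12$, every computed value is at least $0.29$. Such a point is therefore an NP certificate for ETR-INV, and $\mathrm{NP}=\exists\mathbb R$. $\square$

## C FURTHER DISCUSSIONS

Groups of size two are necessary in Theorem 3.2(c). For the Lasso with one weight, $S(\lambda)=\{\mathbf x\mid A\mathbf x=A\bar{\mathbf x},\ \|\mathbf x\|_1\le\|\bar{\mathbf x}\|_1\}$. By (9), any $\mathbf x$ violates these two constraints by at most $\sqrt{2G}$ and $(G+\|\mathbf b\|\sqrt{2G})/\lambda$, respectively. Hoffman's bound then gives exponent $\frac12$ on bounded sets, uniformly for $\lambda$ bounded away from zero.

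Our lower bounds are worst-case statements, and they do not contradict good behavior on the random data used in [1]. The group Lasso penalty bounds use one weight shared by all groups. For models with a separate weight for each group, we prove only the exact hardness in Theorem 4.1(a). For matrix completion, $d$ is the square of the matrix order. Theorems 3.7 and 3.8 therefore place the worst-case exponent only between $2^{-O(d)}$ and $2^{-\Omega(\sqrt d)}$, and we leave this gap open.
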